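# Relaxed Equilibria and the Condensation of Wealth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biagini and Guasoni [BG08] found that when the Asymptotic Elasticity

$$AE(U)=\limsup_{x\to+\infty}\frac{xU'(x)}{U(x)}$$

equals one, the optimal investment in a complete market may stake positive capital on an event of probability zero. Can such positions be held when markets clear, and what do they mean for a finite population?

We consider complete one-good exchange economies in which investors and states form Polish probability spaces. Utilities are additive across states and strictly concave, and they satisfy the Inada conditions and an integrability condition. Endowments satisfy an ownership condition of Wilson's type. We prove that a *relaxed equilibrium* exists if and only if there is a price at which almost every investor has finite indirect utility. In that case, the equilibrium prices of randomly sampled finite economies are almost surely relatively compact in $L^1$, and every limit is a relaxed equilibrium price. The supply left over by classical demand is exactly the share of wealth that ends up with a vanishing fraction of the investors. For expected utility maximizers with a common utility $U$ and arbitrary equivalent beliefs, all such economies have an Arrow–Debreu equilibrium if and only if $AE(U)<1$.

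## 1 Introduction

Let $A$ and $\Omega$ be Polish spaces with Borel probabilities $m$ and $P$, and put $R=m\otimes P$. The points of $A$ are investors, those of $\Omega$ are states, and $E$ is the expectation under $P$. There is one good, measured in each state in units of the aggregate endowment. Endowments are therefore given by a Borel function $e\ge0$ on $A\times\Omega$ with $\int e\,dm=1$ $P$-a.s. We suppose that $P(e(a,\cdot)>0)>0$ for every $a$.

Investor $a$ ranks payoffs $X\geq 0$ by $J_a(X)=E[U(a,\cdot,X)]$, which is set to $-\infty$ if the negative part is not integrable. Markets are complete, and a *price* is a random variable $Z>0$ with $E[Z]=1$. At this price the investor has wealth $w(a)=E[Ze(a,\cdot)]$ and indirect utility

$$u_a(Z,x)=\sup\{J_a(X)\mid X\ge0,\ E[ZX]\le x\}.\tag{1}$$

The main example is an *expected utility economy*, where

$$U(a,\omega,x)=p(a,\omega)\,U_a\big(x\,\bar e(\omega)\big).\tag{2}$$

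Here $p(a,\cdot)>0$ is the density of the beliefs of $a$, and $\bar e>0$ is the aggregate endowment in physical units.

Kramkov and Schachermayer [KS99] discovered that the supremum in (1) can be finite and unattained when $AE(U_a)=1$. In [BG08] existence is restored by admitting measures as payoffs, and the optimal measure may have a singular part. Both papers take the price as given.

In equilibrium somebody has to supply that singular part. With finitely many investors nobody can, since positive measures that add up to the pricing measure are absolutely continuous. With a continuum of investors this objection disappears, since Dirac masses can integrate to Lebesgue measure. This suggests the following notion.

**Definition 1.1.** An *allocation* at the price $Z$ is a Borel function $X\ge0$ on $A\times\Omega$ with

$$\int X\,dm=1\quad P\text{-a.s.},\qquad E[ZX(a,\cdot)]\le w(a)\quad m\text{-a.e.}$$

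A *relaxed equilibrium* is a price $Z$ together with a sequence of allocations $X^k$ at that price such that

$$J_a(X^k(a,\cdot))\to u_a(Z,w(a))<+\infty\quad\text{for a.e. }a.$$

If the sequence is constant, it is an *Arrow–Debreu equilibrium*.

The price is fixed, and markets clear exactly for every $k$. Budgets hold with equality a.e., as one sees by integrating over $a$. Only the attainment of the supremum is relaxed.

The main result is Theorem 3.8. Under the assumptions listed below, it says that:

i) relaxed equilibria exist;

ii) equilibria of large sampled economies accumulate only at relaxed equilibria, and the supply not absorbed by classical demand is the limiting share of the richest $\varepsilon N$ out of $N$ investors, as $N\to\infty$ and then $\varepsilon\downarrow0$;

iii) in expected utility economies with $AE(U_a)<1$ this share is zero and Arrow–Debreu equilibria exist, while every utility with $AE=1$ admits an economy where both conclusions fail.

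We also show that a relaxed equilibrium gives almost every investor an optimal measure in the sense of [BG08], and that these measures clear the market.

The difficulty is a double lack of compactness. Demand may concentrate on small subsets of $A\times\Omega$, and prices and Lagrange multipliers may oscillate. Convex combinations, which remove oscillations for a single investor, do not preserve equilibrium. The key observation is that concentration can take place only where multipliers and prices are at the *bottom* of their oscillation, whereas an investor with a *higher* multiplier has strictly more money left to concentrate. These two facts together exclude oscillations.

**Assumptions on the utility functions.** $U$ is Borel on $A\times\Omega\times(0,+\infty)$. Each $U(a,\omega,\cdot)$ is strictly increasing, strictly concave and continuously differentiable, with $U'(0+)=+\infty$ and $U'(+\infty)=0$. It is extended to $0$ by its limit. Moreover, $U(a,\cdot,x)\in L^1(P)$ for all $a$ and all $x>0$.

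We write $V(\eta)=\sup_x\{U(x)-x\eta\}$ and $I=(U')^{-1}=-V'$, with $I(+\infty)=0$. The arguments $(a,\omega)$ are usually omitted.

**Assumption W.** There are $n\geq1$ and $c>0$ such that

$$m^{\otimes n}\Big\{(a_1,\dots,a_n)\ \Big|\ \sum_{i\le n}e(a_i,\cdot)\ge c\ \ P\text{-a.s.}\Big\}>0.$$

This adapts the condition of Wilson [Wil81] for countably many agents. It holds if $A$ is finite, or if a non-null set of investors each own a positive fraction of the market portfolio. It cannot be dropped (Example 4.4).

**Assumption 0.** There is a price $Z_0$ such that $u_a(Z_0,1)<+\infty$ for a.e. $a$.

*Remark 1.2.* This is Assumption 0 of [BG08], imposed on each investor at one common price, with no uniformity in $a$. It is automatic for expected utility economies in which each $U_a$ is bounded above.

*Remark 1.3.* For finitely many investors with additive utilities, existence is settled in [KLS90], [Dan93] and [Kra13]. For a continuum of agents and finitely many goods, existence and the limit of finite economies are treated in [Aum66] and [Hil74]. When both sides are continua, the existence theorems known to us use weakly compact, integrably bounded consumption sets ([KY91], and [JL20] with a saturated space of agents) or bounds on marginal rates of substitution ([OZ94], [AMM04]). See also [Fue26] for closed-graph results. Here consumption is unbounded, the Inada conditions exclude such bounds, and $A$ may be the Lebesgue interval. In exchange we use the additivity of $J_a$, which those papers do not require.

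*Remark 1.4.* The concentration of a resource on a negligible set of agents appears in the planning problem of [AP65]. Individual consumptions that are singular with respect to aggregate supply appear in the thin markets of [OZ94].

## 2 The structure of relaxed equilibria

Assumption W is not used in this Section.

### 2.1 Three preliminary Lemmata

Fix an investor and a price $Z$, and put

$$v(\eta)=E[V(\eta Z)],\qquad b(\eta)=E[ZI(\eta Z)].$$

Since $V(\eta Z)\ge U(1)-\eta Z$, we have $v>-\infty$. The first Lemma is a state-dependent form of the duality in [KS99, Theorem 2.0] and [BG08, Theorem 3.8].

**Lemma 2.1.** *Suppose that $u(x)=u_a(Z,x)$ is finite for some $x>0$. Then it is finite for every $x>0$, and the following hold.*

1. *The* multiplier *$y=\inf\{\eta>0\mid b(\eta)\le x\}$ lies in $(0,+\infty)$ and satisfies $b(y)\le x$. It is the only $\eta>0$ with $u(x)=v(\eta)+x\eta$.*
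2. *Every maximizing sequence $X^k$ for (1) converges in probability to $I(yZ)$, and $E[Z(X^k-I(cyZ))^+]\to0$ for all $c\in(0,1)$.*
3. *A maximizer exists if and only if $b(y)=x$, and then it is $I(yZ)$.*

*Proof.* The function $u$ is concave and nondecreasing, with $u(x)\ge J(x)>-\infty$. So it is finite everywhere.

Fenchel's inequality gives $v(\eta)\ge\sup_x\{u(x)-x\eta\}$. For $X_n=(1/n)\vee I(\eta Z)\wedge n$, the integrable variables $U(X_n)-\eta ZX_n$ increase to $V(\eta Z)$, so equality holds. Hence $u(x)=\inf_{\eta>0}\{v(\eta)+x\eta\}$.

By Tonelli's Theorem, $v(\eta)=v(\eta')+\int_\eta^{\eta'}b$ for $\eta<\eta'$. As $v$ is finite somewhere, $b$ is finite for large arguments, and it tends to $0$ at infinity. It is also right-continuous, strictly decreasing where finite, and tends to $+\infty$ at $0$. Item 1 follows.

For $X\ge0$ with $E[ZX]\le x$ we now have

$$u(x)-J(X)=y\,(x-E[ZX])+E\Big[\int_{I(yZ)}^{X}(yZ-U'(\xi))\,d\xi\Big].$$

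The inner integral is convex in $X$ and vanishes only at $X=I(yZ)$. It is at least $(1-c)yZ(X-I(cyZ))^+$. This gives items 2 and 3. □

For $F\in L^1(R)$, call $a\mapsto E[F(a,\cdot)]$ the *row sums* and $\omega\mapsto\int F(\cdot,\omega)\,dm$ the *column sums* of $F$. We often use the identity

$$\int_{A\times H}F\,dR-\int_{B\times\Omega}F\,dR=\int_{B^c\times H}F\,dR-\int_{B\times H^c}F\,dR.\tag{3}$$

**Lemma 2.2.** *Let $0\le F_n\in L^1(R)$ converge in measure to $F$, and suppose that their row sums and column sums converge in $L^1$. Subtract from these limits the row and column sums of $F$, and call the differences $\rho$ and $\kappa$. Then $\rho,\kappa$ are nonnegative and have the same integral.*

*If, in addition, $1_{B_n}\to1_B$ and $1_{H_n}\to1_H$ in measure, and $(F_n1_{B_n\times H_n})_n$ is uniformly integrable, then*

$$\int_B\rho\,dm\le E[\kappa1_{H^c}],\qquad\text{equivalently}\qquad E[\kappa 1_H]\le\int_{B^c}\rho\,dm.\tag{4}$$

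*Proof.* The first assertion follows from Fatou's Lemma and Fubini's Theorem. Put $D_n=F_n-F$. Then $D_n^-\le F$, so $D_n^-\to0$ in $L^1$. Moreover,

$$\int_{B_n\times\Omega}D_n\,dR\le\int_{B_n\times H_n}D_n\,dR+\int_{A\times H_n^c}D_n\,dR+\int D_n^-\,dR.$$

The first term on the right tends to $0$ by uniform integrability, and (4) follows. □

The next Lemma goes in the opposite direction. It is a max-flow min-cut theorem in the spirit of [Kel61], with a capacity that need not be integrable.

**Lemma 2.3.** *Let $\rho\in L^1_+(m)$ and $\kappa\in L^1_+(P)$ have the same integral $\sigma$, and let $K\ge0$ be Borel on $A\times\Omega$. Suppose that (4) holds whenever $\int_{B\times H}K\,dR<+\infty$. Then for every $\varepsilon>0$ there is a function $0\le D\le K$ with row sums at most $\rho$, column sums at most $\kappa$, and $\int D\,dR\ge\sigma-\varepsilon$.*

*Proof.* For bounded $0\le D\le K$ and for $[0,1]$-valued $f\in L^\infty(m)$, $g\in L^\infty(P)$, set

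$$\Psi(D;f,g)=\int D\,(f+g-1)\,dR+\int(1-f)\rho\,dm+E[(1-g)\kappa].$$

With $B_t=\{f>t\}$ and $H_t=\{g>1-t\}$ we have $\int_0^11_{B_t\times H_t}\,dt=(f+g-1)^+$. Therefore

$$\sup_D\Psi=\int_0^1\Big(\int_{B_t\times H_t}K\,dR+\int_{B_t^c}\rho\,dm+E[\kappa1_{H_t^c}]\Big)dt\ \ge\ \sigma.$$

The pairs $(f,g)$ form a weak\* compact convex set, and $\Psi$ is affine and continuous in each of $D$ and $(f,g)$. By the Minimax Theorem [Sio58], there is a $D$, with row sums $D_A$ and column sums $D_\Omega$, such that

$$\min_{f,g}\Psi=\int D\,dR-\int(D_A-\rho)^+dm-E[(D_\Omega-\kappa)^+]\ge\sigma-\varepsilon.$$

Multiply $D$ by $(1\wedge\rho/D_A)(1\wedge\kappa/D_\Omega)$, a factor being $1$ where its denominator vanishes. This enforces both constraints, and the mass lost is at most the sum of the two subtracted terms. □

### 2.2 The characterization of relaxed equilibrium prices

Given a price $Z$ and a Borel function $y:A\to(0,+\infty)$, define

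$$X=I(yZ),\qquad\rho(a)=w(a)-E[ZX(a,\cdot)],\qquad\theta(\omega)=1-\int X(\cdot,\omega)\,dm.\tag{5}$$

Thus $X$ is the classical demand, $\rho$ is the capital it leaves unspent, and $\theta$ is the supply it leaves unsold. Call a Borel rectangle $B\times H$ *slack* if $\int_{B\times H}I(cyZ)\,dR<+\infty$ for some $c\in(0,1)$.

**Definition 2.4.** $(Z,y)$ is an *equilibrium pair* if $\rho\ge0$ and $\theta\ge0$ a.e., and (4) holds with $\kappa=Z\theta$ for every slack rectangle.

Note that then $X\in L^1(R)$ and $\int\rho\,dm=E[Z\theta]$. The condition on rectangles says that the unspent capital can buy the unsold supply while avoiding slack rectangles. It takes over the role of the condition $\operatorname{supp}\mu_s\subseteq\operatorname{argmax}\varphi$ in [BG08].

**Proposition 2.5.** *Under Assumption 0, $Z$ is the price of a relaxed equilibrium if and only if it belongs to an equilibrium pair $(Z,y)$. In that case $y(a)$ is a.e. the multiplier for the wealth $w(a)$, so $X,\rho,\theta$ are determined by $Z$. Furthermore, $Z$ is an Arrow–Debreu price if and only if $\theta=0$ a.s.*

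*Proof. Necessity.* Let $(Z,(X^k))$ be a relaxed equilibrium and let $y(a)$ be the multiplier, which is Borel by its formula. By Lemma 2.1, $ZX^k\to ZX$ in $R$-measure. The row sums of $ZX^k$ are $w$ and its column sums are $Z$, so Lemma 2.2 gives $\rho,\theta\ge0$.

By Lemma 2.1 and dominated convergence in $a$, we also have $Z(X^k-I(cyZ))^+\to0$ in $L^1(R)$. If $B\times H$ is slack, $(ZX^k)_k$ is therefore uniformly integrable on $B\times(H\cap\{Z\le j\})$. Apply Lemma 2.2 and let $j\to\infty$.

*Sufficiency.* Let $(Z,y)$ be an equilibrium pair. Since $\int X\,dm\le1$, we have $E[Z_0X(a,\cdot)]<+\infty$ for a.e. $a$. If $\ell(a)$ is the multiplier at price $Z_0$ and wealth $1$, then

$$U(1)-yZ\le V(yZ)\le U(X)\le V(\ell Z_0)+\ell Z_0X.\tag{6}$$

So $V(yZ)$ and $U(X)$ are $P$-integrable for a.e. $a$.

Put $c_k=1-2^{-k}$ and $K=Z(I(c_kyZ)-X)$. If $\int_{B\times H}K\,dR<+\infty$, each rectangle $B\times(H\cap\{Z\ge1/j\})$ is slack, so (4) holds for $B\times H$. Let $D_k$ be given by Lemma 2.3 with $\varepsilon=2^{-k}$. Subtract its row and column sums from $\rho$ and $Z\theta$. The remainders $\rho_k,\kappa_k\geq0$ have a common integral $\varepsilon_k\le2^{-k}$. Then

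$$X^k=X+\frac1Z\Big(D_k+\frac{\rho_k\kappa_k}{\varepsilon_k}\Big)$$

is an allocation, the last term being omitted if $\varepsilon_k=0$.

Since $X+D_k/Z\le I(c_kyZ)$, concavity gives $U(X^k)\ge U(X)+c_kyD_k$. Also $\rho_k\to0$ a.e., because $\sum\varepsilon_k<+\infty$. Hence, for a.e. $a$,

$$\liminf_kJ_a(X^k)\ge J_a(X)+y\rho=E[V(yZ)]+yw\ge u_a(Z,w).$$

So $(Z,(X^k))$ is a relaxed equilibrium, equality holds throughout, and $y$ is the multiplier.

The last assertion follows from item 3 of Lemma 2.1, since $\theta=0$ a.s. is equivalent to $\rho=0$ a.e. □

To compare with [BG08], put $dQ=Z\,dP$ and identify a payoff $\xi$ with the measure $\xi\,dQ$. The relaxed utility $\overline{J_a}$ is the smallest weak\* upper semicontinuous function on $rba(\Omega)=\mathcal C_b(\Omega)^*$ that dominates $J_a$.

**Corollary 2.6.** *For every relaxed equilibrium there is a kernel of countably additive measures $\mu_a$ with $\int\mu_a\,m(da)=Q$ such that, for a.e. $a$:*

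1. *$\mu_a$ maximizes $\overline{J_a}$ over $\{\nu\in rba(\Omega)_+\mid\nu(\Omega)\le w(a)\}$;*
2. *$\mu_a-X(a,\cdot)\,dQ$ is a positive measure of mass $\rho(a)$. It vanishes on every open set $O$ such that $E[ZI(cy(a)Z)1_O]<+\infty$ for some $c\in(0,1)$.*

*Proof.* The measures $ZX^k\,dR$ have the fixed marginals $w\,dm$ and $Q$, so they are tight. A subsequence converges weakly to a measure $m(da)\mu_a(d\omega)$ with the same marginals.

For $f\in\mathcal C_b(\Omega)$, the functions $a\mapsto E[ZX^k(a,\cdot)f]$ are bounded by $\|f\|_\infty w$, and they converge to $\mu_a(f)$ when tested against $\mathcal C_b(A)$. Hence they converge weakly in $L^1(m)$. Apply Mazur's Lemma and a diagonal argument to a countable convergence-determining family of $f$'s. We obtain forward convex combinations $\widetilde X^k$ such that $\widetilde X^k(a,\cdot)\,dQ\to\mu_a$ weakly for a.e. $a$.

By concavity these are still maximizing, so $\overline{J_a}(\mu_a)\ge u_a(Z,w(a))$. On the other hand, $\overline{J_a}$ lies below the continuous function $\nu\mapsto v(y)+y\nu(\Omega)$. This proves item 1.

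Item 2 follows from item 2 of Lemma 2.1. Fatou's Lemma gives $\mu_a(f)\ge E[ZXf]$ for $f\ge0$, and uniform integrability gives equality when $0\le f\le1_O$. □

*Remark 2.7.* In [BG08] a compactness hypothesis (Assumption B) is used to exclude purely finitely additive optimizers. Here market clearing supplies the tightness that produces countably additive ones.

### 2.3 On the random variable $\theta$

**Proposition 2.8.** *Under Assumption 0, every equilibrium pair has $\theta=0$ in each of the following cases:*

1. *$A$ or $\Omega$ is countable;*
2. *utilities have the form (2) and $p$ does not depend on $a$;*
3. *utilities have the form (2) and $AE(U_a)<1$ for a.e. $a$.*

*Proof.* It is enough to find sets $\Omega_j$ with $P(\Omega_j)\to1$ such that, for a.e. $a$,

$$E[I(a,\cdot,\lambda)1_{\Omega_j}]<+\infty\quad\text{for all }j\text{ and all }\lambda>0.\tag{7}$$

Indeed, put $H=\Omega_j\cap\{Z\ge1/j\}$ and $B_n=\{a\mid E[I(yZ/2)1_H]\le n\}$. Then $B_n\times H$ is slack and $m(B_n)\to1$. So $\int\rho\,dm\le E[Z\theta1_{H^c}]$, which tends to $0$ as $j\to\infty$.

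If $\Omega$ is countable, take finite sets. If $A$ is countable, choose $\Omega_j$ so that each of the countably many variables $I(a,\cdot,1/n)$ is bounded on it. In case 2, take the sets where $p$ and $\bar e$ lie in $[1/j,j]$.

In case 3, the conjugate of $U_a$ satisfies $V_a(\eta/2)\le C_a(1+V_a(\eta)^+)$ for all $\eta>0$. This is trivial if $U_a$ is bounded above. Otherwise $AE(U_a)<1$ gives $-\eta V_a'(\eta)\le CV_a(\eta)$ for small $\eta$, and one integrates (cf. [KS99, Corollary 6.1]). Now $V(a,\omega,\eta)=pV_a(\eta/(p\bar e))$. So at the price $Z_0$ the function $v$, and hence $b$, is finite on all of $(0,+\infty)$. On $\Omega_j=\{1/j\le Z_0\le j\}$ we have $I(\lambda)\le jZ_0I(\lambda Z_0/j)$, which gives (7). □

The last result of this Section extends to relaxed equilibria the gross substitutes argument of [KLS90] and [Dan93].

**Proposition 2.9.** *Let $(Z,y)$ and $(Z',y')$ be equilibrium pairs. Put $B=\{y'<y\}$, $H=\{Z'>Z\}$, $\Phi=Z(e-X)$ and $\Phi'=Z'(e-X')$. Then*

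$$\int_{B^c\times H}\Phi\,dR\ge\int_{B\times H^c}\Phi\,dR,\qquad\int_{B^c\times H}\Phi'\,dR\le\int_{B\times H^c}\Phi'\,dR.\tag{8}$$

*If $xU'(a,\omega,x)$ is nondecreasing in $x$ for all $(a,\omega)$, then $Z=Z'$ a.s.*

*Proof.* On $\{y'\le cy\}\times H^c$ we have $I(cyZ)\le X'$, so this rectangle is slack for $(Z,y)$. Letting $c\uparrow1$ gives $\int_B\rho\,dm\le E[Z\theta1_H]$. Likewise $B^c\times\{Z\le cZ'\}$ is slack for $(Z',y')$, whence $E[Z'\theta'1_H]\le\int_B\rho'\,dm$. The row and column sums of $\Phi$ are $\rho$ and $Z\theta$, and similarly for $\Phi'$. So (8) follows from (3).

Under the additional hypothesis, $\lambda I(\lambda)$ is nonincreasing. Hence $\Phi'-\Phi\ge(Z'-Z)e\geq0$ on $B^c\times H$, while $\Phi'-\Phi<0$ on $B\times H^c$. By (8), the integral of $\Phi'-\Phi$ over the first rectangle is at most its integral over the second. Both therefore vanish. Since $E[Z]=E[Z']$, we have $P(H^c)>0$. Thus $m(B)=0$, and then $E[(Z'-Z)^+]=0$. □

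## 3 Large finite economies

In Subsections 3.1 and 3.2, Assumptions 0 and W are in force. Replace $P$ by $Z_0\,dP$, $U$ by $U/Z_0$, and each price $Z$ by $Z/Z_0$. This preserves preferences, budgets, the quantities in (5), and the $L^1$ distance between prices. So we may suppose that $Z_0=1$.

Let $\ell$ be as in (6), and for $\delta>0$ put

$$G_\delta=1+|V(\ell)|+|U(\delta)|+\delta U'(\delta),\qquad g_\delta(a)=E[G_\delta(a,\cdot)].$$

Since $\delta U'(\delta)\le2(U(\delta)-U(\delta/2))$, $g_\delta$ is finite a.e. Concavity and Fenchel's inequality give

$$xU'(x)\le U(x)-U(\delta)+\delta U'(\delta)\le\ell x+G_\delta\qquad\text{for }x\ge\delta.\tag{9}$$

### 3.1 The classic equilibria

Draw $a_1,a_2,\dots$ independently with law $m$. Almost surely the sample avoids any given null set. Put $m_N=\frac1N\sum_{i\le N}\delta_{a_i}$ and $e_N=\int e\,dm_N$.

The economy $\mathcal E_N$ consists of the investors $a_1,\dots,a_N$. An equilibrium of $\mathcal E_N$ is a price $Z_N$ at which they all have finite wealth $w_N(a_i)$ and finite indirect utility, together with optimal payoffs $X_N(a_i,\cdot)$ that clear the market. By Lemma 2.1 there are then multipliers $y_N(a_i)$ with

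$$X_N=I(y_NZ_N),\qquad E[Z_NX_N]=w_N,\qquad\int X_N\,dm_N=e_N.\tag{10}$$

**Lemma 3.1.** *There is $c_0>0$ such that, for almost every sample and all large $N$:*

1. *$\int_Be\,dm_N\ge c_0$ $P$-a.s. whenever $m_N(B)\ge1-c_0$;*
2. *$m_N\{a\mid E[Ze(a,\cdot)]\ge c_0\}\ge c_0$ for every price $Z$;*
3. *$\mathcal E_N$ has an equilibrium.*

*Proof.* Let $\gamma>0$ be the probability in Assumption W, and split the sample into consecutive blocks of $n$ investors. For large $N$, at least $\gamma N/(2n)$ blocks have total endowment at least $c$ a.s. At any price, each such block contains an investor of wealth at least $c/n$. Removing one investor affects only one block. Items 1 and 2 follow with $c_0=\gamma(c\wedge1)/(4n)$.

Item 3 is Negishi's argument, as in [Dan93]. For $\lambda$ in the unit simplex of $\mathbb R^N$, let $Z^\lambda>0$ be the unique random variable for which the payoffs $X_i^\lambda=I(a_i,\cdot,Z^\lambda/\lambda_i)$ have average $e_N$. It is pointwise continuous in $\lambda$. In each state some $X_i^\lambda$ is at least $e_N\ge c_0$, so (9) gives

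$$Z^\lambda e_N\le\sum_i\big(\ell(a_i)e_N+G_{c_0}(a_i,\cdot)\big)\in L^1(P).$$

Hence the functions $\phi_i(\lambda)=E[Z^\lambda(e(a_i,\cdot)-X_i^\lambda)]$ are continuous. They sum to zero, and $\phi_i(\lambda)>0$ if $\lambda_i=0$.

By Brouwer's Theorem, the map $\lambda\mapsto(\lambda+\phi^+)/(1+\sum_j\phi_j^+)$ has a fixed point, at which $\phi_i^+=\lambda_i\sum_j\phi_j^+$. If this sum were positive, all the $\phi_i$ would be positive. So $\phi=0$ and all $\lambda_i>0$. The payoffs $X_i^\lambda$ have finite utility as in (6), and they are optimal by Fenchel's inequality. It remains to normalize $Z^\lambda$, which is integrable because $e_N\ge c_0$. □

### 3.2 The passage to the limit

We realize all the economies on the unit square through Skorokhod's representation, as Hildenbrand [Hil74] does on the side of the agents. This is a concrete way of working with the Young measures of multipliers and prices. The argument has four steps:

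1. multipliers and prices stay away from $0$ and $+\infty$;
2. no value escapes to small sets of investors or of states;
3. concentration avoids the region where demand has an integrable bound;
4. multipliers and prices do not oscillate.

The data are only measurable, so we first need a form of Lusin's Theorem. Both copies of $[0,1]$ carry Lebesgue measure $|\cdot|$, with variables $s$ for investors and $t$ for states.

**Lemma 3.2.** *Let $g$ be a real Borel function on $A\times\Omega$. Almost every sample has the following property. Suppose that, along some subsequence, $\mathbf a_N(s)\to\mathbf a(s)$ and $\boldsymbol\omega_N(t)\to\boldsymbol\omega(t)$ a.e., where $\mathbf a_N,\mathbf a$ have laws $m_N,m$ and $\boldsymbol\omega_N,\boldsymbol\omega$ have law $P$. Then $g(\mathbf a_N,\boldsymbol\omega_N)\to g(\mathbf a,\boldsymbol\omega)$ in measure, and in $L^1$ if $g\in L^1(R)$. If $g$ depends only on $\omega$, every sample has this property.*

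*Proof.* Choose closed sets $C_j$ with $R(C_j^c)<1/j$ on which $g$ is continuous. By the Law of Large Numbers, a.s. $(m_N\otimes P)(C_j^c)\to R(C_j^c)$ for all $j$. So for large $N$ both $(\mathbf a_N,\boldsymbol\omega_N)$ and $(\mathbf a,\boldsymbol\omega)$ lie in $C_j$ outside a set of measure $2/j$. This gives convergence in measure.

If $g$ is integrable, the $L^1$ norms converge a.s., again by the Law of Large Numbers, and $L^1$ convergence follows. If $g$ depends only on $\omega$, take $C_j$ of the form $A\times C$. The sample then plays no role. □

The limits constructed below depend on the sample, so Lemma 3.2 cannot be applied directly to functions built from them. We therefore fix a dense family in advance.

Let $\mathcal P$ be the set of pairs of Borel functions $\alpha:A\to(0,+\infty]$, $\beta:\Omega\to(0,+\infty]$ with $I(\alpha\beta)\in L^1(R)$. Since $L^0(m)\times L^0(P)$ is separable and metrizable, there is a countable $\mathcal P_0\subseteq\mathcal P$ such that every pair in $\mathcal P$ is an a.e. limit of pairs in $\mathcal P_0$ (consider the reciprocals). Let $\mathcal G$ be the countable family

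$$e,\quad\ell,\quad g_\delta,\quad G_\delta/g_\delta,\quad I(\delta),\quad1/\alpha,\quad I(\alpha\beta),\qquad 0<\delta\in\mathbb Q,\quad(\alpha,\beta)\in\mathcal P_0.$$

Fix a sample for which $m_N\to m$ weakly, Lemma 3.1 holds, and Lemma 3.2 holds for all $g\in\mathcal G$. Almost every sample qualifies. Take arbitrary equilibria (10) along an arbitrary subsequence.

The laws of $(a,y_N(a),w_N(a))$ under $m_N$ are tight on $A\times[0,+\infty]^2$. Those of $(\omega,Z_N(\omega))$ under $P$ are tight on $\Omega\times[0,+\infty]$. Along a further subsequence, Skorokhod's Theorem gives variables with these laws such that

$$(\mathbf a_N,\mathbf y_N,\mathbf w_N)(s)\to(\mathbf a,\mathbf y,\mathbf w)(s),\qquad(\boldsymbol\omega_N,\mathbf z_N)(t)\to(\boldsymbol\omega,\mathbf z)(t)\qquad\text{a.e.}$$

Extracting once more, we may suppose that the convergence in Lemma 3.2 holds a.e. for all $g\in\mathcal G$. Put

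$$\mathbf e_N=e(\mathbf a_N,\boldsymbol\omega_N),\qquad\mathbf e=e(\mathbf a,\boldsymbol\omega),\qquad\mathbf X_N=I(\mathbf a_N,\boldsymbol\omega_N,\mathbf y_N\mathbf z_N).$$

#### 3.2.1 Step 1: a priori bounds

**Lemma 3.3.** *Almost everywhere, $\mathbf y$ and $\mathbf z$ lie in $(0,+\infty)$ and $\mathbf X_N\to\mathbf X:=I(\mathbf a,\boldsymbol\omega,\mathbf y\mathbf z)$. Moreover $\int\mathbf z\,dt\le1$ and $\iint\mathbf X\le1$.*

*Proof.* Fatou's Lemma gives $\int\mathbf z\,dt\le1$. The monotone functions $I(\mathbf a_N,\boldsymbol\omega_N,\cdot)$ converge at the rationals to the continuous function $I(\mathbf a,\boldsymbol\omega,\cdot)$, hence locally uniformly. In particular, $\mathbf X_N\to+\infty$ where $\mathbf y_N\mathbf z_N\to0$. But $\iint\mathbf X_N=\iint\mathbf e_N\to1$, so

$$\{\mathbf y=0\}\times\{\mathbf z<+\infty\}\quad\text{and}\quad\{\mathbf y<+\infty\}\times\{\mathbf z=0\}\quad\text{are null.}\tag{11}$$

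Thus $\mathbf y>0$ a.e.

Since $y_NZ_NX_N=X_NU'(X_N)$, inequality (9) gives

$$\mathbf y_N(\mathbf w_N-\delta)\le\ell(\mathbf a_N)\int\mathbf X_N\,dt+g_\delta(\mathbf a_N).$$

By Fatou's Lemma the right side has a finite lower limit a.e. Therefore $\mathbf y<+\infty$ a.e. on $\{\mathbf w>0\}$. By item 2 of Lemma 3.1 this set has measure at least $c_0$, so (11) gives $\mathbf z>0$ a.e.

Then $\mathbf w\ge\int\mathbf z\mathbf e\,dt>0$ a.e., and so $\mathbf y<+\infty$ a.e. The convergence of $\mathbf X_N$ follows, and Fatou's Lemma gives $\iint\mathbf X\le1$. □

#### 3.2.2 Step 2: convergence of the marginals

**Lemma 3.4.** *$\mathbf z_N\to\mathbf z$ in $L^1$. There are functions $0\le F_N\le\mathbf z_N\mathbf X_N$, converging in measure to $\mathbf z\mathbf X$, whose row sums converge in $L^1$ to $\int\mathbf z\mathbf e\,dt$ and whose column sums converge in $L^1$ to $\mathbf z$.*

*Proof.* Note that $\int\mathbf e\,ds=1$, so $\mathbf z\mathbf e$ is integrable. If $|\{\mathbf z=M\}|=0$, then $\mathbf z_N1_{\{\mathbf z_N\le M\}}$ converges boundedly a.e., while $\mathbf e_N\to\mathbf e$ in $L^1$. A diagonal argument gives $M_N\to+\infty$ such that, with $H_N=\{\mathbf z_N>M_N\}$,

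$$\mathbf z_N1_{H_N^c}\to\mathbf z\quad\text{and}\quad\mathbf z_N\mathbf e_N1_{H_N^c}\to\mathbf z\mathbf e\quad\text{in }L^1.\tag{12}$$

Clearly $|H_N|\le1/M_N\to0$.

Let $h_N(s)=\int_{H_N}\mathbf z_N\mathbf X_N\,dt$. For a.e. $s$, eventually $\mathbf y_NM_N\ge2\ell(\mathbf a_N)$. On $H_N$ the term $\ell x$ in (9) can then be absorbed by the left side, which gives

$$h_N\le\delta+\frac{2g_\delta(\mathbf a_N)}{\mathbf y_N}\int_{H_N}\frac{G_\delta}{g_\delta}(\mathbf a_N,\boldsymbol\omega_N)\,dt.$$

The integrand is uniformly integrable on the square by Lemma 3.2. As $\delta$ is arbitrary, $h_N\to0$ in measure. Put $S_N=\{h_N\le1\}$. Then $|S_N|\to1$ and $\int_{S_N}h_N\,ds\to0$.

By (10), $\mathbf z_N(\mathbf e_N-\mathbf X_N)$ has zero row and column sums. So (3) gives

$$\iint_{S_N\times H_N}\mathbf z_N\mathbf e_N+\iint_{S_N^c\times H_N^c}\mathbf z_N\mathbf X_N=\iint_{S_N\times H_N}\mathbf z_N\mathbf X_N+\iint_{S_N^c\times H_N^c}\mathbf z_N\mathbf e_N.\tag{13}$$

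The right side tends to $0$, by what was just proved and by (12). Hence all four terms tend to $0$.

The set $S_N$ is determined by $\mathbf a_N$, so item 1 of Lemma 3.1 applies to it. The first term of (13) is thus eventually at least $c_0\int_{H_N}\mathbf z_N\,dt$. With (12), this proves $\mathbf z_N\to\mathbf z$ in $L^1$.

Finally put $F_N=\mathbf z_N\mathbf X_N1_{S_N\times H_N^c}$. Its row and column sums are

$$1_{S_N}\Big(\int_{H_N^c}\mathbf z_N\mathbf e_N\,dt+\int_{H_N}\mathbf z_N(\mathbf e_N-\mathbf X_N)\,dt\Big),\qquad1_{H_N^c}\Big(\int\mathbf z_N\mathbf e_N\,ds-\int_{S_N^c}\mathbf z_N\mathbf X_N\,ds\Big).$$

They have the stated limits by (12) and (13). □

#### 3.2.3 Step 3: the location of the concentrated mass

Lemma 2.2, applied to $F_N$ on the square, shows that

$$\boldsymbol\rho(s)=\int\mathbf z(\mathbf e-\mathbf X)\,dt\qquad\text{and}\qquad\boldsymbol\kappa(t)=\mathbf z\Big(1-\int\mathbf X\,ds\Big)$$

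are nonnegative and have the same integral $\sigma$.

**Lemma 3.5.** *For every $(\alpha,\beta)\in\mathcal P$,*

$$\int_{\{\mathbf y>\alpha(\mathbf a)\}}\boldsymbol\rho\,ds+\int_{\{\mathbf z>\beta(\boldsymbol\omega)\}}\boldsymbol\kappa\,dt\le\sigma.\tag{14}$$

*Proof.* First let $(\alpha,\beta)\in\mathcal P_0$ and $M>0$. Put

$$B=\{\mathbf y>\alpha(\mathbf a)\},\qquad B_N=B\cap\{\mathbf y_N>\alpha(\mathbf a_N)\},$$

$$T=\{\beta(\boldsymbol\omega)<\mathbf z<M\},\qquad T_N=T\cap\{\beta(\boldsymbol\omega_N)<\mathbf z_N<M\}.$$

By Lemma 3.2, $1_{B_N}\to1_B$ and $1_{T_N}\to1_T$ in measure. On $B_N\times T_N$ we have

$$F_N\le M\,I\big(\mathbf a_N,\boldsymbol\omega_N,\alpha(\mathbf a_N)\beta(\boldsymbol\omega_N)\big),$$

and the right side converges in $L^1$. Apply Lemma 2.2 and let $M\to+\infty$ to get (14).

The inequalities that define the two sets in (14) are strict. By Fatou's Lemma, the left side is therefore lower semicontinuous under a.e. convergence of $(\alpha,\beta)$. So (14) extends to all of $\mathcal P$. □

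#### 3.2.4 Step 4: absence of oscillations

**Proposition 3.6.** *There is an equilibrium pair $(Z,y)$ with $\mathbf y=y(\mathbf a)$ and $\mathbf z=Z(\boldsymbol\omega)$ a.e.*

*Proof.* For $q,r\in(0,1)$, let $y^q(a)$ be the lower $q$-quantile of the law of $\mathbf y$ given $\mathbf a=a$. Let $z^r(\omega)$ be the lower $r$-quantile of the law of $\mathbf z$ given $\boldsymbol\omega=\omega$. Then

$$|\{\mathbf y<y^q(\mathbf a)\}|\le q,\qquad|\{\mathbf z<z^r(\boldsymbol\omega)\}|\le r.\tag{15}$$

Under $m\otimes dq$ the pair $(a,y^q(a))$ has the law of $(\mathbf a,\mathbf y)$, and similarly for $z^r$. Hence

$$\int_0^1\!\!\int_0^1\Big(\int I(y^qz^r)\,dR\Big)dq\,dr=\iint\mathbf X\le1.$$

The inner integral is nonincreasing in $q$ and $r$, so it is always finite. Thus $(\lambda y^q,z^r/\lambda)\in\mathcal P$ for all $\lambda>0$. For $\lambda>1$, (14) gives

$$\int_{\{\mathbf y>\lambda y^q(\mathbf a)\}}\boldsymbol\rho\,ds\le\int_{\{\mathbf z<z^r(\boldsymbol\omega)\}}\boldsymbol\kappa\,dt.$$

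Let $r\downarrow0$ and use (15), then let $\lambda\downarrow1$. We find

$$\boldsymbol\rho=0\quad\text{a.e. on }\{\mathbf y>y^q(\mathbf a)\}.\tag{16}$$

On the other hand, $\boldsymbol\rho=f(\mathbf a,\mathbf y)$, where

$$f(a,\eta)=\int\mathbf z\,\big(e(a,\boldsymbol\omega)-I(a,\boldsymbol\omega,\eta\mathbf z)\big)\,dt.$$

For a.e. $a$ this function takes values in $[-\infty,+\infty)$, is nondecreasing in $\eta$, and is strictly increasing where finite. Since $\boldsymbol\rho\ge0$, for a.e. $q$ we have $f(a,y^q(a))\ge0$ for a.e. $a$. For such $q$, it follows that $\boldsymbol\rho>0$ a.e. on $\{\mathbf y>y^q(\mathbf a)\}$.

By (16) this set is null. By (15), $\mathbf y=y^q(\mathbf a)$ outside a set of measure at most $q$. So $\mathbf y=y(\mathbf a)$ a.e., with $y=\lim_{q\downarrow0}y^q$.

The argument for prices is symmetric. Taking $\lambda<1$ in (14), and letting $q\downarrow0$ and then $\lambda\uparrow1$, gives $\boldsymbol\kappa=0$ a.e. on $\{\mathbf z>z^r(\boldsymbol\omega)\}$. Also $\boldsymbol\kappa/\mathbf z=k(\boldsymbol\omega,\mathbf z)\geq0$, where

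$$k(\omega,\zeta)=1-\int I(\mathbf a,\omega,\mathbf y\zeta)\,ds$$

is strictly increasing in $\zeta$ where finite. As before, $\mathbf z=Z(\boldsymbol\omega)$ for a Borel function $Z>0$. Lemma 3.4 gives $E[Z]=1$.

In the notation (5) we now have $\boldsymbol\rho=\rho(\mathbf a)$ and $\boldsymbol\kappa=(Z\theta)(\boldsymbol\omega)$, so $\rho,\theta\ge0$. Let $B\times H$ be slack with constant $c$. Put $\alpha=\sqrt c\,y$ on $B$ and $\beta=\sqrt c\,Z$ on $H$, and let both be $+\infty$ elsewhere. Then $(\alpha,\beta)\in\mathcal P$, and (14) is exactly (4). □

### 3.3 Existence, convergence and condensation

For $\varepsilon\in(0,1)$, let $\Lambda_N(\varepsilon)(\omega)$ be the fraction of the total payoff of $\mathcal E_N$ in state $\omega$ that goes to the $\lceil\varepsilon N\rceil$ investors who are richest in that state. For an equilibrium pair, define

$$\Lambda(\varepsilon)=1-\max_{K\ge0}\Big\{\int(X\wedge K)\,dm-\varepsilon K\Big\}.$$

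**Theorem 3.7.** *Let the assumptions on the utility functions and Assumption W hold.*

a- *A relaxed equilibrium exists if and only if Assumption 0 holds.*

b- *Under Assumption 0, for almost every sample, $\mathcal E_N$ has an equilibrium for all large $N$. However these equilibria are chosen, every subsequence has a further subsequence along which*

$$Z_N\to Z\quad\text{and}\quad\Lambda_N(\varepsilon)\to\Lambda(\varepsilon)\quad\text{in }L^1(P),\ \text{ for all }\varepsilon\in(0,1),$$

*where $Z$ is the price of a relaxed equilibrium. Moreover, $\Lambda(\varepsilon)\downarrow\theta$ as $\varepsilon\downarrow0$. The whole sequence converges if the relaxed equilibrium price is unique, in particular if $xU'(x)$ is nondecreasing.*

c- *Consider an expected utility economy that satisfies Assumption 0 and has $AE(U_a)<1$ for a.e. $a$. Then:*

1. *an Arrow–Debreu equilibrium exists;*
2. *for almost every sample and every choice of equilibria, $\lim_{\varepsilon\downarrow0}\limsup_NE[\Lambda_N(\varepsilon)]=0$.*

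d- *Let $U_0$ be a strictly increasing, strictly concave, continuously differentiable utility with the Inada conditions and $AE(U_0)=1$. Let $\vartheta\in(\frac12,1)$. Then there is an expected utility economy satisfying all the assumptions, with $U_a=U_0$ and equal riskless endowments, that has no Arrow–Debreu equilibrium. Its relaxed equilibrium price is unique, and $\theta\equiv\vartheta$.*

*Proof.* **Item a).** The price of a relaxed equilibrium can serve as $Z_0$, by Lemma 2.1. The converse follows from Lemma 3.1 and Propositions 3.6 and 2.5.

**Item b).** Let $(Z,y)$ be given by Proposition 3.6. By Lemmata 3.4 and 3.2, both $\mathbf z_N$ and $Z(\boldsymbol\omega_N)$ converge in $L^1$ to $Z(\boldsymbol\omega)$. Hence

$$E|Z_N-Z|=\int|\mathbf z_N-Z(\boldsymbol\omega_N)|\,dt\to0.$$

With $\varepsilon_N=\lceil\varepsilon N\rceil/N$ we have

$$e_N\,(1-\Lambda_N(\varepsilon))=\max_{K\ge0}\Big\{\int(X_N\wedge K)\,dm_N-\varepsilon_NK\Big\},$$

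the maximum being attained at the $\lceil\varepsilon N\rceil$-th largest payoff. Only values $K\le e_N/\varepsilon$ matter.

Now $e_N(\boldsymbol\omega_N)=\int\mathbf e_N\,ds\to1$ in measure. For a.e. $t$, $\int(\mathbf X_N\wedge K)\,ds\to\int(\mathbf X\wedge K)\,ds$ locally uniformly in $K$. So $\Lambda_N(\varepsilon)(\boldsymbol\omega_N)\to\Lambda(\varepsilon)(\boldsymbol\omega)$ in measure. As for the prices, Lemma 3.2 then gives $\Lambda_N(\varepsilon)\to\Lambda(\varepsilon)$ in probability. These variables lie in $[0,1]$, so they converge in $L^1$, also under the original $P$.

As $\varepsilon\downarrow0$, $1-\Lambda(\varepsilon)$ increases to $\int X\,dm=1-\theta$. The last sentence of the item follows from Propositions 2.5 and 2.9.

**Item c).** By Proposition 2.8 every equilibrium pair has $\theta=0$. With item a) and Proposition 2.5, this gives assertion 1. If assertion 2 failed, there would be $\eta>0$ and $N_k\uparrow\infty$ with $E[\Lambda_{N_k}(1/k)]\ge\eta$. Since $\Lambda_N(\varepsilon)$ is nondecreasing in $\varepsilon$, item b) would produce an equilibrium pair with $E[\theta]\ge\eta$.

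**Item d).** The economy is constructed in Examples 4.1 and 4.2 below. □

*Remark 3.8.* When the price is not unique, the Theorem does not assert that every relaxed equilibrium is a limit of finite ones.

## 4 Examples

In the first three examples $A=\Omega=\mathbb R/\mathbb Z$, both $m$ and $P$ are Lebesgue measure, and $e\equiv1$. All investors have the same utility $U_0$, with conjugate $V_0$ and inverse marginal $I_0$. They also have the same riskless endowment of $x>0$ physical units. They differ only in their beliefs, which are translates of one another:

$$U(a,\omega,\xi)=\frac1x\,p(\omega-a)\,U_0(x\xi),\qquad I(a,\omega,\lambda)=\frac1xI_0\Big(\frac{\lambda}{p(\omega-a)}\Big).$$

Up to a constant factor, which does not affect preferences, this is of the form (2). The function $p>0$ is integrable and bounded outside every neighborhood of $0$, and it satisfies

$$\int p\,V_0(1/p)^+<+\infty,\qquad x_M:=\int I_0(1/p)<+\infty,\qquad\int I_0(c/p)=+\infty\ \text{ for }0<c<1.\tag{17}$$

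The first condition gives Assumption 0 with $Z_0=1$, and Assumption W is trivial. The number $x_M$ is the critical capital of [BG08] at this price.

**Example 4.1.** Let $x>x_M$ and $r=x_M/x$. We check that $Z\equiv1$, $y\equiv1$ is an equilibrium pair.

The classical demand $X$ has row and column sums $r$, so $\rho=\theta=1-r$. Next,

$$\int_{B\times H}I(c)\,dR=\frac1x\int I_0\Big(\frac c{p(t)}\Big)\,|B\cap(H-t)|\,dt.$$

The last factor is continuous in $t$, and for $c<1$ the first is not integrable near $0$. So a slack rectangle has $|B\cap H|=0$. Then $|B|\le|H^c|$, which is (4).

By Corollary 2.6, almost every investor $a$ holds

$$\mu_a=X(a,\cdot)\,dP+\Big(1-\frac{x_M}x\Big)\delta_a.$$

Each investor bets all capital in excess of $x_M$ on a single state. In almost every state one investor wins and collects the fraction $1-x_M/x$ of aggregate wealth.

*If $x>2x_M$, there is no other relaxed equilibrium price.* Let $(Z',y')$ be an equilibrium pair, and put $B=\{y'<1\}$ and $H=\{Z'>1\}$. By (3), the first inequality in (8) says that $|B|\le|H|$.

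We have $X'\le X$ on $B^c\times H$ and $X'\ge X$ on $B\times H^c$. So the second inequality in (8) remains true with $Z'(1-X)$ in place of $\Phi'$. By (3) it then reads

$$(1-r)E[Z'1_H]\le(1-r)|B|+\int_{B\times\Omega}(1-Z')X\,dR.$$

The right side is at most $(1-r)|H|+rE[(1-Z')^+]$. Since $E[Z']=1$, we obtain

$$(1-r)E[(Z'-1)^+]\le rE[(Z'-1)^+].$$

As $r<\frac12$, this forces $Z'=1$. Because $\theta>0$, Proposition 2.5 shows that there is no Arrow–Debreu equilibrium.

**Example 4.2.** Every $U_0$ with $AE(U_0)=1$ admits a function $p$ as in (17). The construction follows the idea of [KS99, Section 5].

Such a $U_0$ is unbounded above, so $V_0(0+)=+\infty$. Choose $x_n\uparrow+\infty$ with $\sum_{n\geq1}1/x_n<\frac12$ such that $z_n=U_0'(x_n)$ satisfies

$$V_0(2z_n)\ge1,\qquad V_0(z_n)=U_0(x_n)-x_nz_n\le4^{-n}x_nz_n.$$

Put $\zeta_n=(1+2^{-n})z_n$. By convexity, $2^{-n}z_nI_0(\zeta_n)\le V_0(z_n)-V_0(\zeta_n)\le V_0(z_n)$. Therefore

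$$I_0(\zeta_n)\le2^{-n}x_n,\qquad\frac1{\zeta_n}\le\frac{V_0(\zeta_n)}{\zeta_n}\le4^{-n}x_n.$$

Take adjacent arcs of lengths $1/x_n$ accumulating at $0$. Let $p=1/\zeta_n$ on the $n$-th arc and $p=1$ elsewhere. The bounds above show that $p$ is integrable and that the first two conditions in (17) hold.

If $c<1$, then $c\zeta_n\le z_n$ for large $n$. Each such arc contributes at least $1$ to $\int I_0(c/p)$, which gives the third condition.

Taking $x=x_M/(1-\vartheta)$ in Example 4.1 proves item d) of Theorem 3.7.

**Example 4.3.** For the utility used in [BG08, Section 4], with $V_0(\eta)=e^{1/\eta}$, the transition can be located exactly. Take

$$p(t)=\log\Big(1+\frac1{|t|\log^4|t|}\Big),\qquad0<|t|\le\tfrac12.$$

These beliefs have only a logarithmic pole. Here $I_0(c/p)=c^{-2}p^2e^{p/c}$ and $pV_0(1/p)=pe^p$. Near $0$ we have $p^2e^p\sim1/(|t|\log^2|t|)$, so (17) holds.

Since $\eta I_0(\eta)=e^{1/\eta}/\eta$ is decreasing, the relaxed equilibrium price is unique for every $x$, by Proposition 2.9. If $x\le x_M$, choose the constant $y\ge1$ with $\int I_0(y/p)=x$. Then $(1,y)$ is an equilibrium pair with $\theta=0$. If $x>x_M$, Example 4.1 applies.

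Hence an Arrow–Debreu equilibrium exists if and only if $x\le x_M$. For every $x$ and almost every sample, $Z_N\to1$ and

$$\lim_{\varepsilon\downarrow0}\lim_{N\to\infty}\Lambda_N(\varepsilon)=\Big(1-\frac{x_M}x\Big)^+\qquad\text{in }L^1(P).$$

All investors start equal and are strictly risk averse. Yet, in the limit, all wealth per head beyond $x_M$ goes to a vanishing fraction of them.

**Example 4.4.** Assumption W cannot be omitted from item a) of Theorem 3.7. Let $A=\Omega=\mathbb R$, and let $m=P$ have the standard normal density $\gamma$. Put

$$e(a,\omega)=\frac{\gamma(a-\omega)}{\gamma(a)},\qquad p(a,\omega)=\frac{\gamma(\omega-a)}{\gamma(\omega)},\qquad U(a,\omega,x)=p(a,\omega)\log x.$$

Assumption 0 holds, since $u_a(1,1)=a^2/2$.

In a relaxed equilibrium the multiplier would be $1/w$, so that $X=pw/Z$ and $\rho=0$. Hence $\theta=0$, that is, $Z=\int pw\,dm$. The probability density $f=Z\gamma$ would then satisfy $w\gamma=f*\gamma$ and $f=(w\gamma)*\gamma$. Taking Fourier transforms shows that $f=f*\gamma*\gamma$ is impossible.
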